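\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Proposition}[Th]{Proposition}
\newtheorem{Corollary}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{definitionremark}[Th]{Definition/Remark}
\newtheorem{remark}[Th]{Remark}
\newtheorem{ex}[Th]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\W}{W}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\spn}{span}

\title{Exact linear modeling of D-finite signals\\ using square systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact linear modeling asks for the most restrictive system of linear differential equations satisfied by given signals. When polynomial coefficients are allowed, the smooth solutions of that system form the variant most powerful unfalsified model (VMPUM). For polynomial signals the VMPUM is known to be their linear span, and the known representations in several variables are overdetermined. We show that the VMPUM of finitely many smooth D-finite signals with $m$ components is the set of globally smooth solutions of $m$ equations with polynomial coefficients, and that fewer equations never suffice. Thus scalar D-finite data need only one equation, in any number of variables. The order of the equations is an index of the data that is at most the holonomic rank. This order is sharp in the worst case and within one of the optimum for generic polynomial data. We also determine the VMPUM of rational-exponential signals on connected open semialgebraic sets free of poles.
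\end{abstract}

Key words: linear exact modeling, Weyl algebra, D-finite function, kernel representation, unique continuation.

MSC 2020 classification: 93B25, 93B30, 35N10, 35A02, 16S32.

\tableofcontents

\section{Introduction}

In the behavioral approach to system identification, a model is a set of trajectories. It is unfalsified if it contains the observed signals, and the fewer other trajectories it admits, the more powerful it is. Antoulas and Willems \cite{AW} studied the most powerful unfalsified model for ordinary differential equations with constant coefficients.

In \cite{SLZ}, Schindelar, Levandovskyy and Zerz considered equations with polynomial coefficients in $n$ variables. They obtained the model of a polynomial signal with $m$ components from generators of its annihilator \cite[Theorem 4.2]{SLZ}. Over the Weyl algebra, they proved that the model of a non-zero polynomial signal has dimension one \cite[Theorem 5.2]{SLZ}. They conjectured the corresponding statement for several signals and proposed an extension to rational and rational-exponential data.

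In \cite{ZLS}, the same authors showed that the span of any finite set of polynomial signals is the solution set of a system with polynomial coefficients. Annihilators of finite-dimensional spaces of analytic functions had also been studied in \cite{KMO}.

Besides the precision of a model, one would like to control its complexity, that is, the number and the order of its equations. Stafford's theorems \cite{St}, made constructive in \cite{HS,QR}, imply that the annihilator has $m+1$ generators. For $n\ge2$, this number of generators cannot be lowered even for one polynomial signal (Remark \ref{generators}). We show that $m$ equations nevertheless define the model, and that they can be chosen of low order.

To be precise, let $T\subseteq\R^n$ be a non-empty open semialgebraic set and put $\cA=\mathcal C^\infty(T,\C)$. The setting of \cite{SLZ} is $T=\R^n$. The Weyl algebra $\W_n=\C[t]\langle\partial_1,\dots,\partial_n\rangle$, where $t=(t_1,\dots,t_n)$, acts on $\cA$, and we write $\bullet$ for this action. A \textbf{behavior} is a set
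\[
\cB=\{w\in\cA^m\mid R\bullet w=0\},\qquad R\in\W_n^{r\times m},
\]
and $R$ is called a \textbf{kernel representation} of $\cB$. The \textbf{VMPUM} $\cB^V_\Omega$ of a set $\Omega\subseteq\cA^m$ is the smallest behavior containing $\Omega$. We prove the following.

\begin{enumerate}
\item Let $\Omega$ be a finite set of D-finite signals, not all zero, with holonomic rank $N$ and index $s\le N$ (see Section \ref{secWeyl}). Then $\cB_\Omega^V$ has a kernel representation of size $m\times m$ and order $s$, and none with fewer rows. The same holds for every system of finite positive holonomic rank (Theorem \ref{main}).
\item If $T$ is connected, the span of $N$ linearly independent signals $r_ke^{f_k}$, with $r_k\in\C(t)^m$ and $f_k\in\C(t)$ free of poles in $T$, is the solution set of $m$ equations of order at most $N$ (Corollary \ref{span}). This contains the results of \cite[Theorem 5.2]{SLZ} and \cite{ZLS} quoted above. Theorem \ref{dimension} also treats sums of such signals.
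\item The order $s$ cannot be lowered in general, however many equations are allowed. For generic polynomial data, $s<1+(n!N/m)^{1/n}$, and the data satisfy no non-trivial equation of order less than $s-1$ (Proposition \ref{order}).
\end{enumerate}

The first statement is the main result. It relies on the solutions being smooth on all of $T$, including finitely many points where we make the equations singular. This mechanism is familiar from Euler's equation for homogeneous polynomials and from Forelli's theorem \cite{Fo,KPS}, in which one Cauchy--Riemann equation along the Euler field implies all the others for a smooth function. Our construction combines it with Fischer's inner product \cite{Fi}, a hyperbolic energy inequality, and Bony's propagation of zeros \cite{Bo}. To reach all parts of $T$, we use the gradient flow of a rational Morse function, as is done for connectivity questions in \cite{HRSS}.

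\begin{ex}\label{cusp}
Let $T=\R^2$ and $\omega=t_1^3-t_2^2$. In \cite[Section 4]{SLZ}, the model $\C\omega$ is described by six equations of order up to three, which are then reduced to three equations. By Proposition \ref{wronski} below, $\C\omega$ is also the set of smooth solutions of the single first order equation
\[
(t_1^3-t_2^2)\,(t_1\partial_1+\sqrt2\,t_2\partial_2)\bullet w=(3t_1^3-2\sqrt2\,t_2^2)\,w .
\]
\end{ex}

\section{The rational Weyl algebra}\label{secWeyl}

Let $D=\C(t)\langle\partial_1,\dots,\partial_n\rangle$. For $q\in D^{1\times m}$ and a smooth vector $w$, the equation $q\bullet w=0$ is understood outside the poles of $q$. The real zero set of a non-zero polynomial is nowhere dense, so clearing denominators does not change the smooth solutions. For a left submodule $M\subseteq D^{1\times m}$ and a set $\Omega\subseteq\cA^m$, put
\begin{align*}
\Sol(M)&=\{w\in\cA^m\mid q\bullet w=0\text{ for all }q\in M\},\\
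M_\Omega&=\{q\in D^{1\times m}\mid q\bullet\omega=0\text{ for all }\omega\in\Omega\}.
\end{align*}
The $\W_n$-module $M_\Omega\cap\W_n^{1\times m}$ is finitely generated, and it contains the rows of every kernel representation of a behavior containing $\Omega$. Hence, as in \cite[Theorem 4.2]{SLZ},
\[
\cB_\Omega^V=\Sol(M_\Omega).
\]
Let $e_1,\dots,e_m$ be the unit rows. A \textbf{monomial} is a row $\mu=\partial^\alpha e_i$, and its order is $\ord\mu=|\alpha|$.

\begin{definitionremark}
Let $M\subseteq D^{1\times m}$ be a left submodule.
\begin{enumerate}
\item The \textbf{holonomic rank} of $M$ is $N=\dim_{\C(t)}D^{1\times m}/M$.
\item Suppose $1\le N<\infty$. The \textbf{index} of $M$ is the least $s$ such that the classes of the monomials of order less than $s$ span $D^{1\times m}/M$ over $\C(t)$. If the monomials of order $j$ add nothing to the span of those of lower order, then this span is a $D$-submodule containing all $[e_i]$, and so it is the whole quotient. Therefore
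\begin{equation}\label{range}
1\le s\le N\le m\binom{n+s-1}{n}.
\end{equation}
\item The holonomic rank and the index of $\Omega$ are those of $M_\Omega$. A signal $\omega$ is \textbf{D-finite} if $\{\omega\}$ has finite holonomic rank. A finite set of D-finite signals has finite holonomic rank, since $D^{1\times m}/M_\Omega$ embeds into $\bigoplus_{\omega\in\Omega}D^{1\times m}/M_{\{\omega\}}$.
\end{enumerate}
\end{definitionremark}

Fix $M$ with $1\le N<\infty$ and list the monomials by increasing order. Let $\cS$ be the set of those whose class is not a $\C(t)$-linear combination of the classes of earlier ones. The classes of $\cS$ form a basis of $D^{1\times m}/M$, and all members of $\cS$ have order less than $s$. Let $\cN$ be the set of monomials of order at most $s$ that are not in $\cS$. For each $\mu\in\cN$, the module $M$ contains an element
\begin{equation}\label{G}
G_\mu=\mu-\sum_{\nu\in\cS,\ \ord\nu\le\ord\mu}c_{\mu\nu}\,\nu,\qquad c_{\mu\nu}\in\C(t).
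\end{equation}

The boundary of $T$ is semialgebraic of dimension less than $n$. So we can choose $0\ne g\in\R[t]$ that vanishes on this boundary and makes all $gc_{\mu\nu}$ polynomial. Put
\[
U=\{t\in T\mid g(t)\ne0\}.
\]
This set is dense in $T$ and has finitely many connected components; see \cite{BCR} for the facts on semialgebraic sets used here. A \textbf{local solution} is a smooth vector on an open subset of $U$ that is annihilated by all $G_\mu$. The next lemma is the usual passage to a Pfaffian system, compare \cite[Section 1.4]{SST}.

\begin{Lemma}\label{pfaff}
\begin{enumerate}
\item The $G_\mu$ generate $M$. Hence $w\in\cA^m$ lies in $\Sol(M)$ if and only if $w|_U$ is a local solution.
\item Let $B\subseteq U$ be an open ball and $a\in B$. The local solutions on $B$ are real analytic, and $v\mapsto((\nu\bullet v)(a))_{\nu\in\cS}$ maps them bijectively onto $\C^N$.
\item The space $\Sol(M)$ is finite-dimensional.
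\end{enumerate}
\end{Lemma}

\begin{proof}
1. All $e_i$, and all $\partial_j\nu$ with $\nu\in\cS$, lie in $\cS\cup\cN$. So the classes of $\cS$ span the quotient of $D^{1\times m}$ by the submodule generated by the $G_\mu$. This submodule of $M$ has codimension at most $N$ and therefore equals $M$.

2. Write $\partial_j[\nu]=\sum_{\nu'\in\cS}(\Gamma_j)_{\nu\nu'}[\nu']$ in $D^{1\times m}/M$. By (\ref{G}), the matrices $\Gamma_j$ have no poles in $U$. Since the $\partial_j$ commute, the system $\partial_j\bullet y=\Gamma_jy$, $1\le j\le n$, is integrable. By the Frobenius theorem, it has exactly one solution on $B$ for each value $y(a)$, and this solution is analytic.

A local solution $v$ gives the solution $y=(\nu\bullet v)_{\nu\in\cS}$. As $e_i\in\cS\cup\cN$, each $v_i$ is a fixed combination of the $y_\nu$ with analytic coefficients. Conversely, let a solution $y$ be given. The $\C(t)$-linear map $[\nu]\mapsto y_\nu$, with values in the field of fractions of the analytic functions on $B$, commutes with all $\partial_j$. The images $v_i$ of the $[e_i]$ thus form a local solution with $\nu\bullet v=y_\nu$.

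3. By analyticity, an element of $\Sol(M)$ is determined by its restrictions to one ball in each component of $U$.
\end{proof}

\section{Analytic tools}

We need three classical results, which concern
\begin{enumerate}
\item uniqueness across a non-characteristic hypersurface,
\item invariance of a closed set under a flow,
\item the growth of solutions of strictly hyperbolic equations.
\end{enumerate}

Let $F$ be a relatively closed subset of $U$. A vector $0\ne\xi\in\R^n$ is an \textbf{exterior normal} of $F$ at $t\in F$ if, for all small $\lambda>0$, the open ball with center $t+\lambda\xi$ and radius $\lambda|\xi|$ does not meet $F$.

Let $\sigma(x,\xi)$ be a real form of degree $s\geq 1$ in $\xi$. We call it \textbf{radially hyperbolic} at $x\ne0$ if $\sigma(x,x)\ne0$ and, for each real $\eta\ne0$ orthogonal to $x$, the polynomial $\tau\mapsto\sigma(x,\eta+\tau x)$ has $s$ distinct real roots. This is strict hyperbolicity with $|x|$ as the time variable. For a smooth vector $u$, put
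\[
\cE(u,r)=\Big(\sum_{|\beta|<s}\int_{|y|=1}\big|r^{|\beta|}(\partial^\beta\bullet u)(ry)\big|^2\,dy\Big)^{1/2}.
\]

\begin{Proposition}\label{tools}
\begin{enumerate}
\item ``Holmgren's theorem'' \cite[Chapter 3]{Jo}.

Let $P$ be an $m\times m$ differential operator of order $s$ with analytic coefficients near $t$ and principal symbol $\sigma I_m$. Suppose that $\sigma(t,\xi)\ne0$. If a smooth solution of $P\bullet u=0$ near $t$ vanishes on one side of an analytic hypersurface through $t$ with normal $\xi$, then it vanishes near $t$.

\item ``Bony's invariance theorem'' \cite[Section 2]{Bo}.

Let $X$ be a smooth real vector field on $U$ such that $X(t)\cdot\xi=0$ for every $t\in F$ and every exterior normal $\xi$ of $F$ at $t$. Then each integral curve of $X$ that meets $F$ is contained in $F$.

\item ``Energy inequality'' \cite[Section 23.2]{Ho}, \cite[Chapter IV]{Ta}.

Let $Q_\rho$, $0\le\rho\le\rho_0$, be $m\times m$ differential operators of order $s$ near the shell $1\le|x|\le2$, with coefficients smooth in $(\rho,x)$. Suppose that their principal symbols are $\sigma_\rho I_m$, with $\sigma_\rho$ radially hyperbolic on the shell. Then there is a constant $C$ such that
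\[
\cE(u,2)\le C\,\cE(u,1)
\]
for all $\rho$ and all smooth solutions of $Q_\rho\bullet u=0$.
\end{enumerate}
\end{Proposition}

Part 3 is usually stated for one scalar inhomogeneous equation. Its constant is uniform in $\rho$ because the symmetrizer used in the proof depends smoothly on the coefficients. Matrix terms of order less than $s$ are bounded by $\cE$ on each sphere, so they are absorbed by Gronwall's inequality.

We will apply part 2 to the following vector field.

\begin{Lemma}\label{flow}
There are a vector field $X$ with components in $\R[t,g^{-1}]$ and a finite set $Z\subset U$ with the following properties.
\begin{enumerate}
\item For $a\in Z$, we have $X(a+x)=H_ax+O(|x|^2)$, where $H_a$ is symmetric and positive definite.
\item For almost every $t\in U$, the forward trajectory of $-X$ from $t$ stays in $U$ and converges to a point of $Z$.
\end{enumerate}
\end{Lemma}

\begin{proof}
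By Sard's theorem, there is $z\in\R^n$ such that $2z$ is a regular value of the map $t\mapsto\nabla(g^{-2})(t)+2t$ on $U$. Then all critical points of
\[
h=g^{-2}+|t-z|^2
\]
in $U$ are non-degenerate. They form a discrete semialgebraic set, which is finite. Let $X=\nabla h$ and let $Z$ be the set of local minima of $h$. This gives the first property.

Since $g$ vanishes on the boundary of $U$, the sublevel sets of $h$ in $U$ are compact. Hence every forward trajectory of $-X$ stays in $U$ and converges to a critical point. The stable manifold of a critical point outside $Z$ has dimension less than $n$, and thus measure zero.
\end{proof}

\section{Application to exact modeling by square systems}

\textbf{Assumptions and notations:} Throughout this section, $M\subseteq D^{1\times m}$ has holonomic rank $1\le N<\infty$ and index $s$. We keep $\cS$, $\cN$, $G_\mu$, $g$ and $U$ from Section \ref{secWeyl}, and $X$, $Z$ and $H_a$ from Lemma \ref{flow}.

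\begin{Th}\label{main}
Let $M\subseteq D^{1\times m}$ have finite positive holonomic rank and index $s$. Then there is a matrix $R\in\W_n^{m\times m}$ of order $s$, with rows in $M$, such that
\[
\Sol(M)=\{w\in\mathcal C^\infty(T,\C)^m\mid R\bullet w=0\}.
\]
No kernel representation of $\Sol(M)$ has fewer than $m$ rows. In particular, this holds for the VMPUM of any finite set of D-finite signals that are not all zero.
\end{Th}

The matrix $R$ will be a combination of the $G_\mu$. Since $\cN$ contains all monomials of order $s$, we are free to prescribe its principal symbol, and we do this first. We then show that smooth solutions satisfy all equations of $M$ near $Z$, and finally that this property spreads to $U$.

\subsection{The principal symbol}

Choose $\delta,c>0$ such that the closed balls of radius $2\delta$ around the points of $Z$ are disjoint and contained in $U$, and
\[
X(a+x)\cdot x\ge c|x|^2\qquad\text{for }a\in Z,\ |x|\le2\delta .
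\]

\begin{Lemma}\label{symbol}
There is a form $\sigma(t,\xi)=\sum_{|\alpha|=s}\sigma_\alpha(t)\xi^\alpha$ with $\sigma_\alpha\in\R[t,g^{-1}]$ that has the following properties.
\begin{enumerate}
\item[(a)] $\sigma(a+x,x)\ne0$ for $a\in Z$ and $0<|x|\le2\delta$.
\item[(b)] If $t\in U$ has distance greater than $\delta$ from $Z$, and $\sigma(t,\xi)=0$ with $\xi\in\R^n$, then $X(t)\cdot\xi=0$.
\item[(c)] For $a\in Z$, we have $\sigma_\alpha(a+x)=\sum_{|\beta|=s}b^a_{\alpha\beta}x^\beta+O(|x|^{s+1})$, where the matrix $(b^a_{\alpha\beta})$ is real, symmetric and positive definite.
\item[(d)] For $a\in Z$, the form $\sigma^a(x,\xi)=\sum_{\alpha,\beta}b^a_{\alpha\beta}x^\beta\xi^\alpha$ is radially hyperbolic at every $x\ne0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Consider the polynomial
\[
\psi(t)=-\prod_{a\in Z}|t-a|^2\big(|t-a|^2-\delta^2\big).
\]
It is negative at distance greater than $\delta$ from $Z$. For $a\in Z$, we have $\psi(a+x)=\psi_a|x|^2+O(|x|^3)$ with $\psi_a>0$. Write $s=2k+\iota$ with $\iota\in\{0,1\}$, and define
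\[
\sigma(t,\xi)=(X(t)\cdot\xi)^\iota\prod_{j=1}^k\Big((X(t)\cdot\xi)^2-j\varepsilon\,\psi(t)|\xi|^2\Big).
\]
Here $\varepsilon>0$ is so small that $k\varepsilon|\psi(a+x)|\le\frac12c^2|x|^2$ for $a\in Z$ and $|x|\le2\delta$. Then all factors are positive at the points $(a+x,x)$ in (a). Where $\psi<0$, the quadratic factors are positive definite, which gives (b).

The expansion in (c) holds with
\[
\sigma^a(x,\xi)=(H_ax\cdot\xi)^\iota\prod_{j=1}^k\Big((H_ax\cdot\xi)^2-j\varepsilon\psi_a|x|^2|\xi|^2\Big).
\]
This expression is symmetric in $x$ and $\xi$, so $(b^a_{\alpha\beta})$ is symmetric. Let $L=H_a^{1/2}$. For $\varepsilon=0$, the expression equals
\[
(Lx\cdot L\xi)^s=\sum_{|\alpha|=s}\frac{s!}{\alpha!}(Lx)^\alpha(L\xi)^\alpha .
\]
The $(Lx)^\alpha$ are a basis of the real forms of degree $s$. So $(b^a_{\alpha\beta})$ is positive definite for $\varepsilon=0$, and (c) holds after decreasing $\varepsilon$.

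For (d), note that $H_ax\cdot x\ge c|x|^2$ and $k\varepsilon\psi_a\le c^2/2$. Hence every factor of $\sigma^a(x,x)$ is positive for $x\neq0$. Now substitute $\xi=\eta+\tau x$, where $\eta\ne0$ is orthogonal to $x$. The affine function $H_ax\cdot\xi$ of $\tau$ has exactly one root $\tau_0$. Each quadratic factor has positive leading coefficient and is negative at $\tau_0$, so it has one real root on each side of $\tau_0$. Two different quadratic factors have no common real root, since their difference is a non-zero multiple of $|\eta+\tau x|^2$. This gives $s$ distinct real roots.
\end{proof}

\subsection{Solutions near the singular points}

We define a column $C_\mu$ for each $\mu\in\cN$. If $\mu=\partial^\alpha e_i$ has order $s$, put $C_\mu=\sigma_\alpha e_i^T$. If $\mu$ has order $d<s$, consider for each $a\in Z$ the row of constant coefficient operators
\begin{equation}\label{gamma}
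\gamma^a_\mu(\partial)=\mu-\sum_{\nu\in\cS,\ \ord\nu=d}c_{\mu\nu}(a)\,\nu ,
\end{equation}
which is homogeneous of order $d$. By the Chinese remainder theorem, we can choose $C_\mu\in\C[t]^m$ with
\[
C_\mu(a+x)=\overline{\gamma^a_\mu}(x)^T+O(|x|^{d+1})\qquad\text{for all }a\in Z,
\]
where the bar conjugates the coefficients. Put
\[
P=\sum_{\mu\in\cN}C_\mu G_\mu .
\]
This is an $m\times m$ matrix with rows in $M$ and coefficients in $\C[t,g^{-1}]$. It annihilates every local solution. Since all members of $\cS$ have order less than $s$, its principal symbol is $\sigma I_m$.

\begin{Lemma}\label{local}
Let $w$ be a smooth solution of $P\bullet w=0$ on $U$. Then $w$ is a local solution in a neighborhood of each $a\in Z$.
\end{Lemma}

\begin{proof}
We use the coordinate $x=t-a$. By Lemma \ref{pfaff}, there is a local solution $v$ on $|x|<2\delta$ such that $u=w-v$ satisfies
\begin{equation}\label{initial}
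(\nu\bullet u)(0)=0\qquad\text{for all }\nu\in\cS .
\end{equation}
We have $P\bullet u=0$, and we must show that $u$ vanishes near $0$.

Write $P=\sum_{|\beta|\le s}P_\beta(x)\partial^\beta$. The column $C_\mu$ vanishes at $0$ to order at least $\ord\mu$, which is the order of $G_\mu$. Hence $P_\beta=O(|x|^{|\beta|})$, and only the $\mu$ of order $|\beta|$ contribute to the Taylor term of $P_\beta$ of degree $|\beta|$. Replacing each $P_\beta$ by this term gives the operator
\[
Q_0=\sum_{|\alpha|=|\beta|=s}b^a_{\alpha\beta}\,x^\beta\partial^\alpha I_m+\sum_{\mu\in\cN,\ \ord\mu<s}\overline{\gamma^a_\mu}(x)^T\,\gamma^a_\mu(\partial).
\]
It preserves the degree of homogeneous polynomial vectors, whereas $P-Q_0$ strictly raises the order of vanishing.

\smallskip
\emph{Step 1: the Taylor series of $u$ at $0$ vanishes.} Suppose not, and let $f$ be its lowest non-zero homogeneous part, of degree $d$. Then $Q_0\bullet f=0$. We use Fischer's Hermitian inner product, in which the $x^\alpha$ are orthogonal and $\|x^\alpha\|^2=\alpha!$, extended componentwise to vectors. Multiplication by $x_j$ is adjoint to $\partial_j$, so
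\[
0=\langle Q_0\bullet f,f\rangle=\sum_{|\alpha|=|\beta|=s}b^a_{\alpha\beta}\langle\partial^\alpha\bullet f,\partial^\beta\bullet f\rangle+\sum_{\mu\in\cN,\ \ord\mu<s}\|\gamma^a_\mu(\partial)\bullet f\|^2 .
\]
By Lemma \ref{symbol}(c), all derivatives of $f$ of order $s$ vanish, so that $d<s$, and all $\gamma^a_\mu(\partial)\bullet f$ vanish as well. For $\nu\in\cS$ of order $d$, (\ref{initial}) gives $\nu\bullet f=0$. Then (\ref{gamma}) gives $\mu\bullet f=0$ for all $\mu\in\cN$ of order $d$. Thus all derivatives of order $d$ of all components of $f$ vanish, which contradicts $f\ne0$.

\smallskip
\emph{Step 2: $u$ vanishes near $0$.} For $0<\rho<\delta$, the vector $u_\rho(x)=u(\rho x)$ is annihilated near the shell $1\le|x|\le2$ by
\[
Q_\rho=\sum_{|\beta|\le s}\rho^{-|\beta|}P_\beta(\rho x)\,\partial^\beta .
\]
As $P_\beta=O(|x|^{|\beta|})$, this family extends smoothly to $\rho=0$, where it equals $Q_0$. Its principal symbols are real and scalar, and that of $Q_0$ is $\sigma^aI_m$. Simple real roots of real polynomials persist under small real perturbations. By Lemma \ref{symbol}(d) and compactness, Proposition \ref{tools}(3) therefore applies for some $0<\rho_0<\delta$.

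Since $\cE(u_\rho,r)=\cE(u,\rho r)$, we obtain $\cE(u,2\rho)\le C\,\cE(u,\rho)$ for $0<\rho\le\rho_0$. Iteration gives
\[
\cE(u,r)\le C^j\,\cE(u,2^{-j}r)\qquad\text{for }0<r\le2\rho_0,\ j\ge1 .
\]
By Step 1, $\cE(u,r')=O(r'^{\,l})$ as $r'\to0$, for every $l$. Choosing $l$ with $2^l>C$ and letting $j\to\infty$, we find $\cE(u,r)=0$ for $0<r\le2\rho_0$.
\end{proof}

\subsection{Global solutions}

\begin{proof}[Proof of Theorem \ref{main}]
Let $R=g^eP$, with $e$ so large that $R$ has polynomial coefficients. This matrix has order $s$ and rows in $M$, so it annihilates $\Sol(M)$. Conversely, let $w\in\cA^m$ satisfy $R\bullet w=0$. Then $P\bullet w=0$ on $U$. Let $F$ be the closure in $U$ of the open set
\[
\{t\in U\mid (G_\mu\bullet w)(t)\ne0\text{ for some }\mu\in\cN\}.
\]
By Lemma \ref{pfaff}(1), it suffices to show that $F$ is empty. By Lemma \ref{local}, $F$ does not meet $Z$.

We claim that
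\begin{equation}\label{char}
\sigma(t,\xi)=0\quad\text{whenever $\xi$ is an exterior normal of $F$ at $t\in F$.}
\end{equation}
Take an open ball $B\subseteq U$ around $t$, and an open ball $B'\subseteq B\setminus F$ whose boundary passes through $t$ with normal $\xi$. Then $w|_{B'}$ is a local solution. By Lemma \ref{pfaff}(2), applied to both balls at a point of $B'$, it extends to a local solution $v$ on $B$. Now $P\bullet(w-v)=0$ on $B$, and $w-v=0$ on $B'$. If $\sigma(t,\xi)\ne0$, Holmgren's theorem gives $w=v$ near $t$, contrary to $t\in F$. This proves (\ref{char}).

Suppose that some $a\in Z$ has distance less than $2\delta$ from $F$. Then there is a nearest point $t\in F$, and $t\ne a$. The vector $a-t$ is an exterior normal at $t$, so (\ref{char}) contradicts Lemma \ref{symbol}(a). Thus all points of $F$ have distance at least $2\delta$ from $Z$.

By (\ref{char}) and Lemma \ref{symbol}(b), the field $X$ is orthogonal to every exterior normal of $F$. By Bony's theorem, $F$ is a union of integral curves of $X$. If $F$ were non-empty, it would contain a non-empty open set. By Lemma \ref{flow}(2), it would then contain a trajectory converging to a point of $Z$, which is impossible. Hence $F=\emptyset$ and $w\in\Sol(M)$.

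Finally, let $R'\in\W_n^{r\times m}$ with $r<m$. Since $\W_n$ is an Ore domain, there is a non-zero column $Y\in\W_n^m$ with $R'Y=0$. Every ball in $T$ supports a test function $\varphi$ with $Y\bullet\varphi\ne0$, and $R'$ annihilates $Y\bullet\varphi$. Using infinitely many disjoint balls, we see that the behavior of $R'$ has infinite dimension. By Lemma \ref{pfaff}(3), it differs from $\Sol(M)$.
\end{proof}

\begin{remark}\label{generators}
Theorem \ref{main} cannot be obtained by a better choice of generators. Let $p\ne0$ be a polynomial signal and $J=M_{\{p\}}\cap\W_n^{1\times m}$. By \cite[Theorem 5.5]{SLZ}, the quotient $\W_n^{1\times m}/J$ is isomorphic to $\C[t]$, a torsion module of projective dimension $n$. So $J$ has rank $m$. If it had $m$ generators, it would be free, and this would force $n\le1$.
\end{remark}

\section{VMPUM of rational-exponential signals}

Theorem \ref{main} does not require the VMPUM to be known explicitly. We now compute it for the signal class proposed in \cite{SLZ}, and then look more closely at polynomial data.

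\subsection{\texorpdfstring{$\C$}{C}-dimension}

\begin{Th}\label{dimension}
Let $T$ be connected. Let $f_1,\dots,f_l\in\C(t)$ have non-constant pairwise differences, and let $\Omega$ consist of finitely many signals
\[
\omega_k=\sum_{j=1}^l r_{kj}\,e^{f_j},\qquad r_{kj}\in\C(t)^m,
\]
where the $f_j$ and $r_{kj}$ have no poles in $T$. Then $\cB^V_\Omega$ is the $\C$-span $V$ of all $r_{kj}e^{f_j}$. Its dimension is $\sum_j\dim_\C\spn_\C\{r_{kj}\}_k$, which is also the holonomic rank of $\Omega$.
\end{Th}

\begin{proof}
The $e^{f_j}$ are linearly independent over $\C(t)$. Indeed, dividing a shortest non-trivial relation by one of its terms and differentiating shows that some $e^{f_i-f_j}$ with $i\neq j$ is rational. But this function has an essential singularity on a generic complex line. The formula for $\dim V$ follows. We may assume $V\ne0$.

Each $q\in D^{1\times m}$ maps $r_{kj}e^{f_j}$ into $\C(t)e^{f_j}$. So $q$ annihilates $\Omega$ if and only if it annihilates $V$, and in particular $V\subseteq\cB_\Omega^V$. Choose a basis $v_1,\dots,v_d$ of $V$ among the $r_{kj}e^{f_j}$. Then $M_\Omega$ is the kernel of the $\C(t)$-linear map $q\mapsto(q\bullet v_1,\dots,q\bullet v_d)$, whose values lie in a space of dimension $d$. Hence the holonomic rank $N$ is at most $d$.

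The elements of $V$ are analytic on the connected set $T$, so they restrict injectively to any ball. By Lemma \ref{pfaff}(2), we get $d=N$, and every local solution on a ball is the restriction of a unique element of $V$.

Thus any $w\in\cB^V_\Omega$ agrees on each component of $U$ with an element of $V$. If the closures of two components meet at a point of $T$, then the two elements have the same Taylor series there, namely that of $w$, and so they coincide. These finitely many closures cover the connected set $T$. Hence all the elements coincide, and $w\in V$.
\end{proof}

\begin{Corollary}\label{span}
Let $T$ be connected, and let $\omega_k=r_ke^{f_k}$, $1\le k\le N$, be linearly independent over $\C$, where $r_k\in\C(t)^m$ and $f_k\in\C(t)$ have no poles in $T$. Then there is $R\in\W_n^{m\times m}$ of order at most $N$ with
\[
\{w\in\cA^m\mid R\bullet w=0\}=\C\omega_1\oplus\dots\oplus\C\omega_N .
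\]
\end{Corollary}

\begin{proof}
After moving constants into the $r_k$, any two exponents are equal or have non-constant difference. Now apply Theorems \ref{dimension} and \ref{main} together with (\ref{range}).
\end{proof}

\begin{ex}
The condition on the poles is needed in Theorem \ref{dimension}. On $T=\R$, the smooth signal $e^{-1/t^2}$ has holonomic rank one, and $M_\Omega$ is generated by $t^3\partial-2$. Its VMPUM has dimension two, because the two halves of the signal can be scaled independently. Theorem \ref{main} covers such signals as well.
\end{ex}

\subsection{Order of the equations}

Let $\Omega$ consist of linearly independent polynomial signals $p_1,\dots,p_N$. Its holonomic rank is $N$ by Theorem \ref{dimension}. Consider the generalized Wronskian matrices
\[
\Theta_j=(\mu\bullet p_k)_{\ord\mu<j,\ 1\le k\le N},
\]
compare \cite{KMO}. The elements of $M_\Omega$ of order less than $j$ are the $\C(t)$-linear relations among the rows of $\Theta_j$. So the index is the least $j$ for which $\Theta_j$ has rank $N$.

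\begin{Proposition}\label{order}
\begin{enumerate}
\item For all $n,m,N,s$ satisfying (\ref{range}), there are $N$ linearly independent polynomial signals of index $s$ whose VMPUM has no kernel representation of order less than $s$, with any number of rows.
\item Given $N\ge1$, let $s$ be the least positive integer with $N\le m\binom{n+s-1}{n}$, and let $d\ge s-1$. Then $s<1+(n!N/m)^{1/n}$. For a non-empty Zariski open set of $N$-tuples of polynomial signals of degree at most $d$, the index is $s$, and $M_\Omega$ has no non-zero element of order less than $s-1$.
\end{enumerate}
\end{Proposition}

\begin{proof}
1. Choose $N$ distinct vectors $t^\alpha e_i^T$ with $|\alpha|<s$, including $t_1^je_1^T$ for $0\le j<s$. Then $\Theta_s$ has rank $N$ at $t=0$, so the index is at most $s$. Let $q\in M_\Omega$ have order less than $s$. Applying $q$ successively to $t_1^je_1^T$ for $j=0,\dots,s-1$ shows that its coefficients at all $\partial_1^je_1$ vanish. So $q$ annihilates $\varphi(t_1)e_1^T$ for every smooth $\varphi$. Since the VMPUM is finite-dimensional, it has no kernel representation of order less than $s$. By Theorem \ref{main}, the index equals $s$.

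2. The matrix $\Theta_{s-1}$ has $m\binom{n+s-2}{n}<N$ rows. This number is at least $m(s-1)^n/n!$, which gives the bound on $s$. Require that, at $t=0$, the matrix $\Theta_s$ has rank $N$ and $\Theta_{s-1}$ has linearly independent rows. This condition is Zariski open and implies both remaining assertions. It is satisfied by the first $N$ vectors $t^\alpha e_i^T$ in a list by increasing degree.
\end{proof}

\subsection{An explicit equation for polynomial signals}

For scalar polynomial signals on $\R^n$, there is a closed formula if one accepts the order $N$ in place of $s$.

\begin{Proposition}\label{wronski}
Let $p_1,\dots,p_N\in\C[t]$ be linearly independent. Let $\lambda_1,\dots,\lambda_n>0$ be linearly independent over $\mathbb Q$, and put $E=\sum_i\lambda_it_i\partial_i$. A function $w\in\mathcal C^\infty(\R^n,\C)$ lies in the span $V$ of the $p_k$ if and only if
\[
\det\big[\,E^j\bullet p_1,\ \dots,\ E^j\bullet p_N,\ E^j\bullet w\,\big]_{j=0,\dots,N}=0 .
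\]
\end{Proposition}

\begin{proof}
The elements of $V$ clearly satisfy the equation. Let $w$ be any smooth solution. Fix a point $t$ with no zero coordinate, and consider the curve $\chi(\tau)=(e^{\lambda_1\tau}t_1,\dots,e^{\lambda_n\tau}t_n)$. Along it, $E$ becomes $d/d\tau$, and distinct power products become exponentials $t^\alpha e^{(\lambda\cdot\alpha)\tau}$ with distinct exponents. So the $p_k\circ\chi$ are linearly independent analytic functions, and their Wronskian has only isolated zeros.

On each interval free of these zeros, the equation gives $w\circ\chi=p\circ\chi$ for some $p\in V$. Comparing Taylor series at the zeros shows that $p$ is the same on all intervals. If the Taylor series of $w-p$ at the origin were non-zero, its unique term with least $\lambda\cdot\alpha$ would dominate $(w-p)\circ\chi$ as $\tau\to-\infty$, a contradiction. Hence $p$ is the Taylor series of $w$ and does not depend on $t$. Thus $w=p$ on a dense set, and so everywhere.
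\end{proof}

\begin{ex}
For $N=1$, the equation reads $p\,(E\bullet w)=(E\bullet p)\,w$, and $\lambda=(1,\sqrt2)$ gives Example \ref{cusp}. For $55$ generic polynomials of a given degree at least $9$ in two variables, Proposition \ref{wronski} gives an equation of order $55$, whereas Theorem \ref{main} gives one of order $10$.
\end{ex}

\section*{Conclusion}

For smooth D-finite signals with $m$ components, the least number of equations with polynomial coefficients that define the VMPUM is $m$. This number is attained with equations whose order is the index of the data. For rational-exponential signals without poles on a connected open semialgebraic set, the model is the span of their exponential components.

The square representations are statements about smooth solutions. For instance, the equation of Example \ref{cusp} also has the distributional solution $|t_1^3-t_2^2|$. We do not know whether square systems of higher order can define the span of polynomial signals within the space of distributions, or whether $m$ equations suffice for all behaviors of infinite holonomic rank.

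\begin{thebibliography}{99}

\bibitem{AW} A.~C. Antoulas, J.~C. Willems, A behavioral approach to linear exact modeling, \emph{IEEE Trans. Automat. Control} 38 (1993), 1776--1802.

\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{Bo} J.-M. Bony, Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es, \emph{Ann. Inst. Fourier} 19 (1969), 277--304.

\bibitem{Fi} E. Fischer, \"Uber die Differentiationsprozesse der Algebra, \emph{J. Reine Angew. Math.} 148 (1918), 1--78.

\bibitem{Fo} F. Forelli, Pluriharmonicity in terms of harmonic slices, \emph{Math. Scand.} 41 (1977), 358--364.

\bibitem{HS} A. Hillebrand, W. Schmale, Towards an effective version of a theorem of Stafford, \emph{J. Symbolic Comput.} 32 (2001), 699--716.

\bibitem{HRSS} H. Hong, J. Rohal, M. Safey El Din, \'E. Schost, Connectivity in semi-algebraic sets I, preprint, 2020.

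\bibitem{Ho} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators III}, Springer, 1985.

\bibitem{Jo} F. John, \emph{Partial Differential Equations}, 4th ed., Springer, 1982.

\bibitem{KMO} N. Kamran, R. Milson, P.~J. Olver, Invariant modules and the reduction of nonlinear partial differential equations to dynamical systems, \emph{Adv. Math.} 156 (2000), 286--319.

\bibitem{KPS} K.-T. Kim, E. Poletsky, G. Schmalz, Functions holomorphic along holomorphic vector fields, \emph{J. Geom. Anal.} 19 (2009), 655--666.

\bibitem{QR} A. Quadrat, D. Robertz, A constructive study of the module structure of rings of partial differential operators, \emph{Acta Appl. Math.} 133 (2014), 187--234.

\bibitem{SST} M. Saito, B. Sturmfels, N. Takayama, \emph{Gr\"obner Deformations of Hypergeometric Differential Equations}, Springer, 2000.

\bibitem{SLZ} K. Schindelar, V. Levandovskyy, E. Zerz, Exact linear modeling using Ore algebras, arXiv:1004.2924, 2010.

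\bibitem{St} J.~T. Stafford, Module structure of Weyl algebras, \emph{J. London Math. Soc.} (2) 18 (1978), 429--442.

\bibitem{Ta} M.~E. Taylor, \emph{Pseudodifferential Operators}, Princeton University Press, 1981.

\bibitem{ZLS} E. Zerz, V. Levandovskyy, K. Schindelar, Exact linear modeling with polynomial coefficients, \emph{Multidimens. Syst. Signal Process.} 22 (2011), 55--65.

\end{thebibliography}

\end{document}
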